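\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{times}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\BPP}{\mathrm{BPP}}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{The approximation threshold of barter exchanges\\ with long cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A barter exchange is cleared by choosing vertex-disjoint cycles of length at most $L$ and maximum total weight in an $n$-vertex digraph. When $L$ is part of the input, Luo, Tang, Wu and Zeng proved hardness within a factor of $\tfrac{14}{13}$ and asked to close the gap to the algorithms. We determine the exponent of the best ratio for every bound $L=\lfloor n^\gamma\rfloor$ with fixed $0<\gamma<1$.

We give a randomized polynomial-time algorithm with ratio $(1+\epsilon)\min\{L,\lfloor 2n/(L+1)\rfloor\}$, which is $O(\sqrt n)$. The ratio $\min\{L,n/L\}^{1-\epsilon}$ is \textsc{NP-hard} to achieve, even in unweighted graphs. Unless $\NP\subseteq\BPP$, the leading constant $2$ is optimal for weighted graphs when $\gamma>\tfrac12$, and the threshold for $L=\lfloor\beta n\rfloor$ with fixed $0<\beta<1$ is exactly $\lceil2/\beta\rceil-1$.

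We also show that polynomial hardness survives every constant relaxation of the length bound. Unless $\NP\subseteq\BPP$, a polynomial-time algorithm that may use cycles of length $sL$ cannot come within $\min\{L,(n/L)^{1/\varphi(s)}\}^{1-\epsilon}$ of the optimum for length $L$, where $\varphi(s)=s^{1+o(1)}$. For $\gamma\le1/(\varphi(s)+1)$, the greedy ratio $L$ therefore keeps its optimal exponent even against such algorithms.
\end{abstract}

\section{Introduction}

In a barter market each agent brings one item and gives it up only in return for another. The best known example is kidney exchange, where an agent is a patient with a willing but incompatible donor~\cite{roth}. Trades take place along directed cycles. All transfers in a cycle must be coordinated, so the market imposes a bound $L$ on the cycle length.\footnote{We treat cycles only, and do not model chains started by altruistic donors. Kidney programs use a small constant $L$. Our lower bounds concern the general clearing problem, in which $L$ may grow with the market.} The clearing problem asks for disjoint cycles of maximum total weight within this bound.

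The problem reduces to matching when $L=2$ or $L\ge n$. It is \textsc{NP-hard} for $L=3$~\cite{abraham}, and also \textsc{APX-hard}~\cite{biro}. For constant $L$ one can list all short cycles and run a set packing algorithm~\cite{jia}. Recent work gives ratio $(\tfrac14+\epsilon)L+O(1)$ by this route, and shows that the coefficient $\tfrac14$ is optimal for general set systems~\cite{setpack}. For packing copies of a fixed $2$-connected pattern, hardness almost linear in the size of the pattern is known~\cite{gl}.

Luo, Tang, Wu and Zeng~\cite{luo} studied the problem with $L$ as part of the input, where the short cycles can no longer be listed. They proved hardness within $\tfrac{14}{13}$, on instances with $L=\Theta(\sqrt n)$. Their main open question was to improve this factor and to close the gap between algorithms and hardness. We answer it for polynomially large $L$. At $L=\sqrt n$ the right factor is $n^{1/2\pm o(1)}$, and this is the hardest value of $L$.

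Since the problem becomes easy once the bound is removed, one may hope that a moderate relaxation already helps. We say that an algorithm has \emph{stretch} $s$ if it may use cycles of length up to $sL$ while competing with the optimum for length $L$. We show that no constant stretch removes the polynomial hardness.

\subsection{Our contribution}

Below, $\beta,\gamma\in(0,1)$ and $\epsilon>0$ are arbitrary constants.
\begin{enumerate}
\item For $L=\lfloor\beta n\rfloor$, approximation within $\lceil2/\beta\rceil-1-\epsilon$ is \textsc{NP-hard}, even in unweighted graphs. For $L=\lfloor n^\gamma\rfloor$ with $\gamma>\tfrac12$, approximation within $(2-\epsilon)n/L$ is \textsc{NP-hard} in weighted graphs. The same holds in unweighted graphs if $\gamma>\tfrac23$ (Theorem~\ref{thm:exact}).
\item For every $L=\lfloor n^\gamma\rfloor$, approximation within $\min\{L,n/L\}^{1-\epsilon}$ is \textsc{NP-hard} in unweighted graphs, even with any stretch below $2$ (Theorem~\ref{thm:exponent}).
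\item For every $L=\lfloor n^\gamma\rfloor$ and every constant integer stretch $s$, approximation within $\min\{L,(n/L)^{1/\varphi(s)}\}^{1-\epsilon}$ is impossible in polynomial time unless $\NP\subseteq\BPP$. Here $\varphi(s)=s^{1+o(1)}$, and the graphs are unweighted. If $\NP$ has no randomized quasi-polynomial algorithms, even stretch $(\log n)^{1-\epsilon}$ does not permit a polylogarithmic ratio (Theorem~\ref{thm:stretch}).
\item For every $2\le L\le n$, a deterministic greedy algorithm has ratio $L$, and a randomized algorithm based on exact matching has ratio $(1+\epsilon)\lfloor2n/(L+1)\rfloor$. Both run in time polynomial in the input size, independently of $L$, and neither needs any stretch (Theorems~\ref{thm:greedy} and~\ref{thm:matching}).
\end{enumerate}

The algorithms match item~1 up to a factor $1+\epsilon$ and item~2 in the exponent. They match item~3 in the exponent when $\gamma\le1/(\varphi(s)+1)$. For larger $\gamma$ and stretch at least $2$ we obtain polynomial hardness, but not the optimal exponent.

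The first two reductions adapt networks from the literature on disjoint paths. The network for item~1 is due to Guruswami, Khanna, Rajaraman, Shepherd and Yannakakis~\cite{gkrsy}. The network for item~2 and its recursive analysis are due to Chalermsook, Laekhanukit and Nanongkai~\cite{cln}. We close these networks with return paths, choose the lengths to meet our algorithms, and give complete proofs of the versions we need.

Both networks fail at stretch $2$, because two crossing routes can then be merged into one cycle. Item~3 needs a different construction, which is our main technical contribution. It builds a digraph in which each of a family of prescribed cycles may meet many others, and yet no other cycle has length at most $sL$. The construction moves cycles along direction vectors in convex position, an idea that goes back to Behrend~\cite{behrend} and was used to force unique paths by Hesse~\cite{hesse} and in directed routing by Chuzhoy, Guruswami, Khanna and Talwar~\cite{cgkt}. To control cycles that wind $s$ times we need \emph{neighborly} vectors~\cite{gale}, and we construct such vectors with small coordinates. We also use random sparsification followed by deletion of short cycles, as in the routing lower bound of Andrews and Zhang~\cite{az}.

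\section{Preliminary}

\subsection{The barter exchange problem}

An instance consists of a loopless digraph on $n$ vertices with nonnegative rational arc weights $w$, and an integer $2\le L\le n$. Cycles and paths are directed and simple. The length $|C|$ of a cycle is its number of vertices. An \emph{exchange} is a set of vertex-disjoint cycles, and its weight is the total weight of their arcs. We write $\OPT_K$ for the maximum weight of an exchange whose cycles have length at most $K$.

Following~\cite{luo}, the problem of finding an exchange that attains $\OPT_L$ is called \textsc{Max-Weight-$L$-Exchange}. Its special case with unit weights is \textsc{Max-Size-$L$-Exchange}. There the weight of an exchange is the number of vertices it covers.

\begin{definition}
An algorithm has \emph{ratio $\rho$ with stretch $s$} if it returns an exchange of weight at least $\OPT_L/\rho$ whose cycles have length at most $sL$. If no stretch is mentioned, then $s=1$. A randomized algorithm must succeed with probability at least $\tfrac23$.
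\end{definition}

\subsection{Gap problems and inapproximability}

Suppose that a reduction produces instances with $\OPT_L\ge U$ from positive inputs and instances with $\OPT_{sL}<U/\rho$ from negative inputs. Then an algorithm with ratio $\rho$ and stretch $s$ decides the source problem. All our lower bounds have this form. Constants are rational, logarithms are binary, and $[k]=\{1,\dots,k\}$. Source instances are assumed to be large, since bounded ones can be solved directly. We write $\alpha(H)$ for the independence number of an undirected graph $H$.

We use three known theorems.

\begin{theorem}[\textbf{Fortune, Hopcroft and Wyllie}~\cite{fhw}]\label{thm:fhw}
Given a digraph and distinct vertices $a,a',b,b'$, it is \textsc{NP-hard} to decide whether there are vertex-disjoint paths from $a$ to $a'$ and from $b$ to $b'$.
\end{theorem}

\begin{theorem}[\textbf{H{\aa}stad}~\cite{hastad}, \textbf{Zuckerman}~\cite{zuckerman}]\label{thm:is}
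For every constant $0<\eta<\tfrac12$, it is \textsc{NP-hard} to distinguish $N$-vertex graphs with $\alpha(H)\ge N^{1-\eta}$ from those with $\alpha(H)\le N^{\eta}$.
\end{theorem}

\begin{theorem}[\textbf{Mulmuley, Vazirani and Vazirani}~\cite{mvv}]\label{thm:mvv}
Given a bipartite graph with nonnegative integer edge weights written in unary, and an integer $t$, a perfect matching of weight exactly $t$ can be found in randomized polynomial time whenever one exists.
\end{theorem}

Theorem~\ref{thm:mvv} is usually stated for weights $0$ and $1$. To obtain the version above, replace an edge of weight $j\ge2$ by a path with $2j-1$ edges whose weights alternate $1,0,\dots,1$.

\section{Max-Weight-L-Exchange}

We begin with long cycles, where the threshold can be found up to a factor $1+\epsilon$. The hard instances have valuable cycles just longer than $L/2$, so that two of them cannot be merged.

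\begin{theorem}\label{thm:exact}
Fix $\epsilon>0$.
\begin{enumerate}
\item[(a)] For fixed $0<\beta<1$ and $L=\lfloor\beta n\rfloor$, it is \textsc{NP-hard} to approximate \textsc{Max-Size-$L$-Exchange}, and hence \textsc{Max-Weight-$L$-Exchange}, within $\lceil2/\beta\rceil-1-\epsilon$.
\item[(b)] For fixed $\tfrac12<\gamma<1$ and $L=\lfloor n^\gamma\rfloor$, it is \textsc{NP-hard} to approximate \textsc{Max-Weight-$L$-Exchange} within $(2-\epsilon)n/L$. If $\gamma>\tfrac23$, this holds for \textsc{Max-Size-$L$-Exchange} as well.
\end{enumerate}
\end{theorem}

\textbf{Proof}. We reduce from the problem in Theorem~\ref{thm:fhw}. Let $D$ be its digraph, with $h$ vertices. Put $q=\lfloor L/2\rfloor+1$. At the end we will choose $n$ and $k\ge2$ so that
\begin{equation}\label{eq:fit}
q+kh\le L\qquad\text{and}\qquad kq+k^2h\le n.
\end{equation}

\textbf{Construction:} Take $k$ parallel tracks and a sequence of $\binom k2$ swaps of adjacent tracks that reverses their order. When all swaps are performed, every pair of items is swapped exactly once.

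Replace each swap of tracks $j$ and $j+1$ by a fresh copy of $D$. Track $j$ enters the copy at $a$ and leaves it from $b'$. Track $j+1$ enters at $b$ and leaves from $a'$. Along each track, add an arc from the exit of each copy to the entrance of the next.

For $i\in[k]$, add a \emph{return path} $R_i$ with $q$ new vertices. Add an arc from the last exit of track $k+1-i$ to the first vertex of $R_i$, and an arc from the last vertex of $R_i$ to the first entrance of track $i$. By~\eqref{eq:fit}, we can add isolated vertices to reach exactly $n$ vertices.

In the weighted version, one arc of each return path has weight $1$ and all other arcs have weight $0$.

\textbf{Completeness:} Suppose $D$ has the two disjoint paths. Using them in every copy performs every swap. This gives $k$ disjoint routes, of which the $i$th starts on track $i$ and ends on track $k+1-i$. Each route passes through $k-1$ copies. Together with $R_i$ it forms a cycle of length at most $q+kh\le L$. Hence $\OPT_L\ge k$ in the weighted version and $\OPT_L\ge kq$ in the unweighted version.

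\textbf{Soundness:} Suppose $D$ has no such paths. A cycle that meets a return path contains all of it. Since $2q>L$, an allowed cycle contains at most one return path. A cycle that contains none lies within one copy of $D$.

Suppose two disjoint allowed cycles contain $R_i$ and $R_{i'}$, with $i<i'$. They give disjoint routes that start on tracks $i<i'$ and end on tracks $k+1-i>k+1-i'$. So the order of the two routes changes at some copy. If at most one route enters that copy, the other is on neither of its two tracks, and the order is unchanged. If both enter, a change of order requires disjoint paths from $a$ to $a'$ and from $b$ to $b'$, which do not exist.

Thus an allowed exchange uses at most one return path. It follows that $\OPT_L\le1$ in the weighted version and $\OPT_L\le q+k^2h$ in the unweighted version.

\textbf{Inapproximability ratio:} The gap is $k$ in the weighted version and $k/(1+k^2h/q)$ in the unweighted version.

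For (a), take $k=\lceil2/\beta\rceil-1$ and $n=h^2$. Since $k\beta/2<1$ and $k^2h=o(n)$, condition~\eqref{eq:fit} holds and both gaps tend to $k$.

For (b), assume $\epsilon<1$, and take $k=\lfloor(2-\epsilon/2)n/L\rfloor$ and $n=h^c$ for an integer $c$ with $1/c<2\gamma-1$. Then $kh=o(L)$, $k^2h=o(n)$ and $kq\le(1-\epsilon/4)n+k$. So~\eqref{eq:fit} holds. If $\gamma>\tfrac23$, also require $1/c<3\gamma-2$. Then $k^2h=o(q)$, and the unweighted gap is $(1-o(1))k$. \eop

\section{Max-Size-L-Exchange}

With unit weights, the cycles inside the copies of $D$ have value, and for small $L$ they destroy the gap. We therefore switch to an acyclic network.

\begin{theorem}\label{thm:exponent}
Fix $0<\gamma<1$, $1\le s<2$ and $\epsilon>0$. For $L=\lfloor n^\gamma\rfloor$, it is \textsc{NP-hard} to approximate \textsc{Max-Size-$L$-Exchange} within $\min\{L,n/L\}^{1-\epsilon}$, even with stretch $s$. In particular, the problem is \textsc{NP-hard} to approximate within $n^{1/2-\epsilon}$.
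\end{theorem}

\textbf{Proof}. We may assume $\epsilon<1$. We reduce from Theorem~\ref{thm:is} with $\eta=\epsilon/5$. Let $H$ have vertex set $[N]$. Put
\[
m=\lceil1/\eta\rceil,\qquad k=N^m,\qquad n=\big\lceil(2k)^{1/\min\{\gamma,1-\gamma\}}\big\rceil.
\]
Then $L\ge k+2$, $kL\le n$ and $\min\{L,n/L\}=O(k)$.

\textbf{Construction:} Identify $[k]$ with the strings in $[N]^m$, in lexicographic order. Two distinct strings \emph{conflict} if their letters at the first position where they differ are adjacent in $H$.

For $i\in[k]$, \emph{wire} $i$ is a directed path with $k+2$ vertices, drawn at the lattice points
\[
(i,0),(i,1),\dots,(i,i),(i+1,i),\dots,(k+1,i).
\]
A point $(x,y)$ with $1\le y<x\le k$ lies on wire $x$, which passes it vertically, and on wire $y$, which passes it horizontally. If $x$ and $y$ conflict, we identify the two vertices at this point and call it a \emph{junction}. Otherwise we keep them apart and call the point a \emph{bridge}.

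Add a return path from $(k+1,i)$ to $(i,0)$ with $L-k-2$ new internal vertices. There are at most $kL\le n$ vertices, and we pad with isolated ones.

Every arc of a wire increases one coordinate by $1$. Hence every cycle contains a return path, and a path along wires from $(i,0)$ to $(k+1,i')$ has $k+2+i'-i$ vertices. Summing around a cycle with $j$ return paths shows that its length is exactly $jL$. Since $s<2$, we obtain $\OPT_L=\OPT_{sL}=L\nu$. Here $\nu$ is the maximum size of a set $I\subseteq[k]$ for which the wires contain vertex-disjoint paths $P_i$ from $(i,0)$ to $(k+1,i)$, $i\in I$.

\textbf{Completeness:} The strings over an independent set of $H$ do not conflict, so their wires are disjoint. Thus $\nu\ge\alpha(H)^m$.

\textbf{Soundness:} We prove that
\begin{equation}\label{eq:nu}
\nu\le2N^2(m+1)\,\alpha(H)^m.
\end{equation}
Fix disjoint paths $P_i$, $i\in I$. Since coordinates never decrease, every point $(x,y)$ of $P_i$ satisfies $x\ge i\ge y$.

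A \emph{block} is the set of all strings with a given prefix. Blocks are intervals of $[k]$, and they form an $N$-ary tree of depth $m$. A path \emph{visits} a block $X$ if it has a point in the square $X\times X$. Every path visits the root, and a path that visits a block also visits its parent.

Suppose $P_i$ visits $X$. Then $i\in X$. By monotonicity, each point of $P_i$ outside the square lies either directly below it, in a column of $X$, or directly to its right, in a row of $X$.

\emph{Few blocks are visited.} Let $X<X'$ be sibling blocks whose last letters are adjacent in $H$. A path visiting $X$ crosses the rectangle $X'\times X$ from left to right. A path visiting $X'$ crosses it from bottom to top. Two such paths have a common lattice point, and every point of this rectangle is a junction. So $X$ and $X'$ are not both visited. Therefore each block has at most $\alpha(H)$ visited children, and at most $(m+1)\alpha(H)^m$ blocks are visited.

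\emph{Few paths stop at each block.} Let $I_X$ be the set of $i\in I$ such that $P_i$ visits $X$ but no child of $X$. These sets cover $I$, so~\eqref{eq:nu} follows once we show $|I_X|\le2N^2$. This is clear if $X$ is a singleton, so assume that it is not.

Sweep the points with $1\le y\le x\le k$ one at a time, in any order that extends the coordinatewise order. At each moment, every wire and every path has exactly one arc leading from the swept part to the unswept part. Here row $0$ counts as swept and column $k+1$ as unswept. Order these arcs by the value of $x-y$ at their midpoints. Sweeping a point with $x>y$ exchanges two wires that are adjacent in this order.

The paths $P_i$ start in increasing order of $i$ and finish in decreasing order. Two of them change places only at a bridge that one passes horizontally and the other vertically.

For two paths of $I_X$, such a bridge cannot lie below the square. If $(x,y)$ is a bridge with $x\in X$ and $y<\min X$, then all of $X\times\{y\}$ consists of bridges. A path passing horizontally must then have come from a column smaller than $\min X$, which is impossible. Similarly, a path passing vertically through a bridge to the right of the square must continue to a row larger than $\max X$, which is also impossible.

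Inside the square, the paths of $I_X$ use only the $\binom N2$ rectangles $X'\times X''$ formed by children $X''<X'$ of $X$. Each of these consists entirely of junctions or entirely of bridges. Choose the sweep so that it handles each such rectangle without interruption. To do this, partition $[k]$ into the children of $X$ and singletons, and sweep the resulting cells column by column from the bottom.

A rectangle of junctions preserves the order of the paths. A rectangle of bridges exchanges two adjacent intervals of that order, and so destroys at most three ordered pairs of immediate neighbors. None of the $|I_X|-1$ initial ordered pairs of neighbors is present in the reversed order. Hence $|I_X|-1\le3\binom N2$, as required.

\textbf{Inapproximability ratio:} In the positive case $\nu\ge k^{1-\eta}$. In the negative case, \eqref{eq:nu} and $N\le k^\eta$ give $\nu\le2(m+1)k^{3\eta}$. The gap is $\Omega(k^{1-4\eta})$, which exceeds $\min\{L,n/L\}^{1-\epsilon}=O(k^{1-5\eta})$. The last assertion is the case $\gamma=\tfrac12$. \eop

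\section{Max-Size-L-Exchange with stretch}

For an integer $s\ge1$, define
\[
r=\Big\lceil\sqrt{\log(s+1)}\Big\rceil\qquad\text{and}\qquad\varphi(s)=6r\,2^{r^2+2r}.
\]
Since $r^2\le\log(s+1)+2\sqrt{\log(s+1)}+1$, we have $\varphi(s)=s^{1+o(1)}$ as $s\to\infty$.

\begin{theorem}\label{thm:stretch}
The following hold for \textsc{Max-Size-$L$-Exchange} and randomized polynomial-time algorithms.
\begin{enumerate}
\item[(a)] Fix an integer $s\ge1$, $0<\gamma<1$ and $\epsilon>0$, and let $L=\lfloor n^\gamma\rfloor$. Unless $\NP\subseteq\BPP$, no algorithm has ratio
\[
\min\big\{L,\ (n/L)^{1/\varphi(s)}\big\}^{1-\epsilon}
\]
with stretch $s$. For $\gamma\le1/(\varphi(s)+1)$, this ratio is $L^{1-\epsilon}$.
\item[(b)] Fix $0<\theta'<\theta<1$, and let $L=\lfloor\sqrt n\rfloor$. Unless $\NP$ has randomized quasi-polynomial algorithms, no algorithm has ratio $2^{(\log n)^{\theta'}}$ with stretch $(\log n)^{1-\theta}$.
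\end{enumerate}
\end{theorem}

The instance will be a union of cycles of length $L$, which we again call wires. Each wire has a color and moves through a large torus in a direction determined by that color. A cycle that switches between wires must still return to its starting position. If it winds at most $s$ times, the choice of directions will force it to use at most $s$ colors. The crossings will be so sparse that no $s$ colors support such a cycle.

We first construct the directions. The usual moment curve $(v,v^2,\dots,v^{2s})$ has the required property, but it would give $\varphi(s)=\Theta(s^2)$. We save almost a factor of $s$ by reducing certain powers of $v$ modulo a prime before multiplying them.

\begin{lemma}\label{lem:directions}
Let $N\ge2$, $B=2^r$, $m=(2B-1)^r$ and $A=N^{4rB}$. There are explicit distinct vectors $\mathbf a(1),\dots,\mathbf a(N)\in\{0,\dots,A\}^m$ with the following property. For every $S\subseteq[N]$ with $|S|\le s$ and every $u\in[N]\setminus S$, there is a linear function $\lambda:\mathbb R^m\to\mathbb R$ such that
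\[
\lambda(\mathbf a(v))\ge0\ \ (v\in[N]),\qquad\lambda(\mathbf a(v))=0\ \ (v\in S),\qquad\lambda(\mathbf a(u))=1.
\]
\end{lemma}

\textbf{Proof}. Take a prime $p$ with $N<p\le2N$. For $0\le d<r$, let $y_d(v)\in\{0,\dots,p-1\}$ be the residue of $v^{B^d}$ modulo $p$. Index the coordinates by $e\in\{0,\dots,2B-2\}^r$, and define the integers
\[
\mathbf a_e(v)=\prod_{d=0}^{r-1}y_d(v)^{e_d}.
\]
They are at most $p^{2rB}\le A$. One coordinate equals $y_0(v)=v$, so the vectors are distinct.

Call $e$ \emph{small} if all its entries are below $B$. Modulo $p$, the small coordinates of $\mathbf a(v)$ are the powers $v^0,\dots,v^{B^r-1}$. We have $B^r=2^{r^2}\ge s+1$. By the Vandermonde determinant, the restrictions of the vectors $\mathbf a(v)$, $v\in S\cup\{u\}$, to the small coordinates are linearly independent modulo $p$. They are therefore independent over the rationals. So there is a combination
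\[
g(v)=\sum_{e\ \mathrm{small}}c_e\,\mathbf a_e(v)
\]
that vanishes on $S$ and equals $1$ at $u$. Since $\mathbf a_e(v)\mathbf a_{e'}(v)=\mathbf a_{e+e'}(v)$ for small $e$ and $e'$, the square $g(v)^2$ is a linear function of $\mathbf a(v)$. This is the required $\lambda$. \eop

\textbf{Proof of Theorem~\ref{thm:stretch}}. We reduce from Theorem~\ref{thm:is} with a constant $\eta\le\tfrac1{10}$. Let $H$ have vertex set $[N]$, and assume $s\le N^\eta$. With $m$ and $A$ as in Lemma~\ref{lem:directions}, put
\[
T=\Big\lfloor\frac N{4s}\Big\rfloor,\qquad Q=NA,\qquad Z=2N^{s+1},\qquad W=NQ^mZ.
\]
Using $m\le2^{r^2+r}$ and $s+1\le2^{r^2}$, we get
\begin{equation}\label{eq:size}
W\le N^{(4rB+1)m+s+3}\le N^{\varphi(s)}.
\end{equation}
The construction works for any $L\ge T$ and any $n\ge WL$.

\textbf{Construction:} A \emph{wire} is a triple $(v,x,i)\in[N]\times\mathbb Z_Q^m\times[Z]$. Its \emph{color} is $v$. At \emph{time} $t\in\{0,\dots,T-1\}$ its \emph{position} is $x+t\,\mathbf a(v)\in\mathbb Z_Q^m$. There are $W$ wires.

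Two wires of different colors $u,v$ have the same position at no more than one time. Indeed, for distinct times $t,t'$, the integer vector $(t-t')(\mathbf a(u)-\mathbf a(v))$ is nonzero, and its entries have absolute value below $Q$.

For each time and each position, the wires present there form a \emph{group} of $NZ$ wires, with $Z$ of each color. Choose a uniformly random perfect matching of each group, independently. A matched pair is a \emph{crossing} if its two colors are adjacent in $H$. The crossings form a simple graph $\Gamma$ on the wires. Every crossing has a unique time, and a wire has at most one crossing at each time.

Call a cycle of $\Gamma$ \emph{bad} if it has length at most $sT$ and its wires use at most $s$ colors. Delete all wires that lie on a bad cycle. They can be found by a shortest-cycle computation for each wire and each set of $s$ colors, in time polynomial in $W$.

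Now replace each surviving wire by a directed cycle with vertices numbered $0,\dots,L-1$. For each crossing at time $t$ between surviving wires, identify their vertices numbered $t$. Finally, add isolated vertices to reach $n$ vertices.

\emph{Claim: every cycle of length at most $sL$ in this digraph is a surviving wire.}

Every arc belongs to exactly one wire and increases the vertex number by $1$ modulo $L$. So a cycle $C$ of length at most $sL$ has length $jL$ with $j\le s$. It consists of $j(T-1)$ \emph{forward arcs}, each going from a number $t<T-1$ to $t+1$, and $j$ \emph{return paths}, each going from number $T-1$ to number $0$ along one wire.

Vertices with numbers below $T$ have well-defined positions. A forward arc of color $v$ adds $\mathbf a(v)$ to the position, and a return path of color $v$ subtracts $(T-1)\mathbf a(v)$. Let $v_1,\dots,v_j$ be the colors of the return paths of $C$. Because $C$ is closed,
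\begin{equation}\label{eq:closed}
\sum_{\text{forward arcs }f\text{ of }C}\mathbf a(\mathrm{color}(f))=(T-1)\sum_{\ell=1}^j\mathbf a(v_\ell)
\end{equation}
holds modulo $Q$. All entries on both sides lie between $0$ and $sTA<Q$, so~\eqref{eq:closed} holds over the integers.

Let $S=\{v_1,\dots,v_j\}$, and suppose some forward arc has a color $u\notin S$. Apply the function $\lambda$ of Lemma~\ref{lem:directions} to~\eqref{eq:closed}. The left side becomes positive and the right side becomes zero, a contradiction. Thus all wires used by $C$ have colors in $S$.

The cycle $C$ changes wires only at crossings, and at most $sT$ times. Since $C$ is simple, it passes each crossing at most once. Its changes of wire therefore form a closed walk in $\Gamma$ with no repeated edge. If this walk has any edge, it contains a cycle of length at most $sT$ on surviving wires with at most $s$ colors. That would be a bad cycle. Hence $C$ never changes wires, which proves the claim.

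Consequently $\OPT_L=\OPT_{sL}$, and this value is $L$ times the largest size of an independent set of surviving wires in $\Gamma$.

\textbf{Completeness:} We first show that few wires are deleted. Fix a wire and a length $3\le j\le sT$, and count the possible bad cycles of length $j$ through that wire.

There are at most $N^{s-1}$ sets of $s$ colors containing its color. Given the set, each successive wire is determined by a meeting time, a color and an index in $[Z]$. This gives at most $sTZ$ choices for each of the other $j-1$ wires. The time of the closing crossing, if it is possible at all, is then determined.

Any $j$ prescribed pairs are all matched with probability at most $(NZ-2j)^{-j}\le(2/(NZ))^j$. Since $2sT/N\le\tfrac12$, the expected number of bad cycles through the wire is at most
\[
N^{s-1}\sum_{j\ge3}(sTZ)^{j-1}\Big(\frac2{NZ}\Big)^j
=\frac{N^{s-1}}{sTZ}\sum_{j\ge3}\Big(\frac{2sT}N\Big)^j
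\le\frac1{N^2}.
\]
By Markov's inequality, with probability at least $1-1/N$ no more than $W/N$ wires are deleted.

Suppose $H$ has an independent set of size at least $N^{1-\eta}$. The wires with these colors have no crossings among them. So with probability at least $1-1/N$,
\begin{equation}\label{eq:yes}
\OPT_L\ge LW(N^{-\eta}-N^{-1})\ge\tfrac12LWN^{-\eta}.
\end{equation}

\textbf{Soundness:} Suppose $\alpha=\alpha(H)\le N^\eta$. Put $\delta=N^{2\eta}/T$. For large $N$ we have $8\alpha/N\le\delta<1$. Fix a set $X$ of $\lceil\delta W\rceil$ wires. We bound the probability that $X$ is independent in $\Gamma$.

Consider a group that contains $x\ge\delta NZ/2$ members of $X$. Reveal its matching one pair at a time. Suppose that $x'\ge x/2$ of these members are still unrevealed, and note that $x'\ge2\alpha Z$.

Take a maximal independent set of $H$ among the colors of the unrevealed members. It has at most $\alpha$ colors, and every unrevealed member has a color equal or adjacent to one of them. At most $Z$ members have any one color. Hence some unrevealed member has a color adjacent to the colors of at least
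\[
\frac{x'}\alpha-Z\ge\frac{x'}{2\alpha}\ge\frac{\delta NZ}{8\alpha}
\]
other unrevealed members. Reveal the partner of this member. The partner is uniform among fewer than $NZ$ wires, so we obtain a crossing inside $X$ with conditional probability at least $\delta/(8\alpha)$.

Each step reveals at most two members of $X$, so we can take at least $x/4$ such steps. The group therefore has no crossing inside $X$ with probability at most $\exp(-x\delta/(32\alpha))$.

At each time, the groups with fewer than $\delta NZ/2$ members of $X$ together contain at most $\delta W/2\le|X|/2$ members. The matchings of different groups are independent. Multiplying over the remaining groups and over all $T$ times gives
\[
\Pr[X\text{ is independent}]\le\exp\Big(-\frac{T|X|\delta}{64\alpha}\Big)\le\exp\Big(-\frac{|X|N^\eta}{64}\Big).
\]
There are at most $(e/\delta)^{|X|}\le(eN)^{|X|}$ choices of $X$. By the union bound, with probability $1-o(1)$ none of them is independent. Deleting wires cannot increase the independence number, so in that event
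\begin{equation}\label{eq:no}
\OPT_{sL}\le LW\delta.
\end{equation}

\textbf{Inapproximability ratio:} The gap between~\eqref{eq:yes} and~\eqref{eq:no} is
\[
\frac T{2N^{3\eta}}\ge\frac{N^{1-4\eta}}{16}.
\]

For (a), take $\eta=\min\{\epsilon/5,\tfrac1{10}\}$ and
\[
n=\big\lceil(2N)^{1/\kappa}\big\rceil,\qquad\text{where }\kappa=\min\Big\{\gamma,\frac{1-\gamma}{\varphi(s)}\Big\}.
\]
Then $L\ge T$, and $n/L\ge N^{\varphi(s)}\ge W$ by~\eqref{eq:size}. The reduction takes polynomial time. Moreover $\min\{L,(n/L)^{1/\varphi(s)}\}=O(N)$, so the gap exceeds the ratio in the statement.

For (b), take $\eta=\tfrac1{10}$ and fix $\theta'<\theta''<\theta$. Let $\log n=\lceil(\log N)^{1/\theta''}\rceil$ and $s=\lfloor(\log n)^{1-\theta}\rfloor$. Every cycle has length a multiple of $L$, so rounding the stretch down changes nothing. For large $N$ we have $s\le N^\eta$ and $L\ge T$. Also
\[
\log W\le\varphi(s)\log N\le(\log n)^{1-\theta+\theta''+o(1)}\le\tfrac12\log n,
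\]
so $WL\le n$. The reduction takes quasi-polynomial time, and its gap exceeds $\sqrt N>2^{(\log n)^{\theta'}}$. \eop

\section{Algorithms for Max-Weight-L-Exchange}

We now give the matching upper bounds. Neither algorithm lists the short cycles, and neither looks for the heaviest one, which would be \textsc{NP-hard}.

\subsection{Algorithm 1 via greedy search}

The first algorithm is the standard density rule. Among the cycles of length at most $L$, choose one that maximizes $w(C)/|C|$. Add it to the exchange and delete its vertices. Repeat until no such cycle remains.

\begin{theorem}\label{thm:greedy}
Algorithm 1 runs in polynomial time and has ratio $L$.
\end{theorem}

\textbf{Proof}. For each $\ell\le L$, dynamic programming finds a heaviest closed walk with exactly $\ell$ arcs. Take the one of largest mean weight and decompose it into cycles. All of them have length at most $L$, and one has mean weight at least that of the walk. This implements a greedy step.

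Charge each cycle $C$ of an optimal exchange to the first chosen cycle $C'$ that meets it. The cycle $C$ was still available when $C'$ was chosen, so $w(C)\le L\,w(C')/|C'|$. At most $|C'|$ optimal cycles are charged to $C'$. Its total charge is therefore at most $L\,w(C')$. \eop

\subsection{Algorithm 2 via exact matching}

The second algorithm imposes the stronger requirement that the whole exchange cover at most $L$ vertices. This is a single linear constraint on a perfect matching, so Theorem~\ref{thm:mvv} can enforce it.

\begin{theorem}\label{thm:matching}
Let $b=\lfloor2n/(L+1)\rfloor$ and $0<\epsilon\le1$. There is a randomized algorithm with ratio $(1+\epsilon)b$ whose running time is polynomial in the input size and $1/\epsilon$. For unit weights the ratio is $b$.
\end{theorem}

\textbf{Proof}. Put each cycle of an optimal exchange in its own class. Merge two classes whenever together they cover at most $L$ vertices. Suppose $g\ge2$ classes remain. Any two of them cover at least $L+1$ vertices, so averaging over the pairs gives $n\ge g(L+1)/2$. Since $b\ge1$, there are at most $b$ classes in all cases. One of them is an exchange that covers at most $L$ vertices and has weight at least $\OPT_L/b$.

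Run Algorithm 1, and let $G$ be the weight it obtains. Then $G\le\OPT_L\le LG$, and we may assume $G>0$. Delete the arcs heavier than $LG$, since they lie on no allowed cycle. Put $\mu=\epsilon G/(2n^2)$, and replace each remaining weight by $\hat w=\lfloor w/\mu\rfloor\le2n^3/\epsilon$. In units of the original weights, the class found above loses at most $L\mu\le\epsilon\OPT_L/(2b)$.

Form a bipartite graph with two copies $v^+,v^-$ of each vertex $v$. Join $v^+$ to $v^-$ by an edge of weight $0$. For each arc $uv$, join $u^+$ to $v^-$ by an edge of weight $(n+1)\hat w(uv)+1$. Perfect matchings correspond to exchanges. An exchange of rounded weight $z$ that covers $\ell$ vertices corresponds to a matching of weight $(n+1)z+\ell$. This number determines both $z$ and $\ell$, because $\ell\le n$.

Apply Theorem~\ref{thm:mvv} to the polynomially many targets with $\ell\le L$, repeating each call to make failure unlikely. Return the exchange with the largest $z$ found. All its cycles have length at most $L$, and its weight is at least
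\[
\Big(1-\frac\epsilon2\Big)\frac{\OPT_L}b\ge\frac{\OPT_L}{(1+\epsilon)b}.
\]
For unit weights no rounding is needed. \eop

Taking the better of the two algorithms gives ratio $(1+\epsilon)\min\{L,b\}\le(1+\epsilon)\sqrt{2n}$ for every $L$. For $L=\lfloor\beta n\rfloor$ we have $L+1>\beta n$, and hence $b\le\lceil2/\beta\rceil-1$. This matches Theorem~\ref{thm:exact}(a).

\section{Conclusion and future work}

For polynomially large $L$, the best ratio for the clearing problem rises like $L$ up to $L=\sqrt n$ and then falls like $2n/L$. A greedy rule attains the optimal exponent on the first part of this curve, and exact matching attains the optimal leading constant on the second. Allowing cycles longer by any constant factor leaves the problem polynomially hard to approximate. Table~\ref{tab:summary} collects the bounds.

\begin{table}[ht]
\centering
\caption{Summary of results. The lower bounds apply to randomized polynomial-time algorithms and assume $\NP\not\subseteq\BPP$. They hold for unit weights, except that the second row uses weights when $\gamma\le\frac23$. The parameters $\beta,\gamma\in(0,1)$, $s$ and $\epsilon$ are constants, and the upper bounds omit a factor $1+\epsilon$.}
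\label{tab:summary}
\medskip
\small
\begin{tabular}{|c|c|c|c|}
\hline
$L$ & Stretch & Achievable & Not achievable\\
\hline\hline
$\lfloor\beta n\rfloor$ & $1$ & $\lceil2/\beta\rceil-1$ & $\lceil2/\beta\rceil-1-\epsilon$\\
\hline
$\lfloor n^\gamma\rfloor$, $\gamma>1/2$ & $1$ & $2n/L$ & $(2-\epsilon)n/L$\\
\hline
$\lfloor n^\gamma\rfloor$ & $<2$ & $\min\{L,2n/L\}$ & $\min\{L,n/L\}^{1-\epsilon}$\\
\hline
$\lfloor n^\gamma\rfloor$ & $s$ & $\min\{L,2n/L\}$ & $\min\{L,(n/L)^{1/\varphi(s)}\}^{1-\epsilon}$\\
\hline
\end{tabular}
\end{table}

The main question we leave open is whether constant stretch ever improves the exponent. Theorem~\ref{thm:stretch} leaves room for a ratio $n^{O(1/s)}$, but we have no algorithm that uses stretch $2$ or more to gain a polynomial factor. It also remains to determine the lower-order factors for $\gamma\le\tfrac12$, and for unit weights when $\tfrac12<\gamma\le\tfrac23$. Finally, our results do not determine the threshold for $L=3$, the bound most common in kidney exchange.

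\end{document}
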